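\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\title{Intractability of Practical Muon with Constant Weight Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muon is run with finitely many Newton--Schulz steps and a constant weight decay coefficient. Its known nonconvex guarantees give up one of these two features. We show that with both present, no convergence rate polynomial in the dimension is possible. On a single $m\times n$ matrix, every randomized first-order algorithm needs $2^{\Omega(mn)}$ queries to find an approximate fixed point of the Muon update, even though the smoothness, the initial gap and the accuracy are constants. On $K$ layers, $2^{\Omega(K)}$ queries are needed even for strongly convex losses of constant condition number. These bounds hold for the practical and the standard polynomials, at every finite positive depth. We then classify all Lipschitz, gradient-aligned, layerwise update maps: their fixed points under decoupled weight decay can be found with polynomially many queries if and only if the map is the gradient of a convex function. This is a converse to the Lion-$\cK$ framework. Finally, we give an explicit strongly convex loss on which the Muon flow has no strict Lyapunov function, and on which Muon with small stepsizes fails to converge from almost every initialization.
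\end{abstract}

\section{Introduction}

Muon \citep{jordan} updates each weight matrix of a network along an approximately orthogonalized momentum. The version used for large models \citep{liu} divides the momentum by its Frobenius norm, applies a few Newton--Schulz (NS) steps, and adds decoupled weight decay (WD) with a fixed coefficient $\lambda$ \citep{adamw}.

Two limits of this algorithm are well understood. If NS is replaced by exact orthogonalization, Muon minimizes the loss over the spectral ball of radius $1/\lambda$ \citep{chenmuon}, and it reaches approximate KKT points at a polynomial rate \citep{pethick}. If NS is kept but $\lambda=\mathcal O(T^{-1/4})$ shrinks with the horizon $T$, then \citet{wang} prove that the gradient norm decays at rate $\mathcal O(T^{-1/4})$. In their regime the weights never become large enough for WD to balance a normalized update. With a constant $\lambda$ and a long run this balance does occur, and the minimizer of the loss can be out of reach \citep{apte}.

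It is natural to expect that Muon then converges to a stationary point of some regularized or constrained problem, as it does in both limits. The two questions of \citet{wang} thus take the following form.

\begin{quote}\itshape
Q1) With finite NS and constant WD, is there an objective that Muon minimizes?\\
Q2) Does Muon approach its own fixed points, and does it do so at a polynomial rate?
\end{quote}

\begin{table}[t]
\centering\small
\caption{Results for smooth losses. The parameter consists of $K$ matrices of size $m\times n$. Our query bounds concern approximate fixed points and apply to all randomized algorithms.}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
Reference & WD & Update map & Result\\
\midrule
\citet{peng} & none & NS & $\mathcal O(T^{-1/4})$, gradient norm\\
\citet{wang} & $\mathcal O(T^{-1/4})$ & NS & $\mathcal O(T^{-1/4})$, gradient norm\\
\citet{pethick} & constant & exact & $\mathrm{poly}(m,n)\,T^{-1/4}$, KKT measure\\
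\midrule
Theorem~\ref{thm:main}(i) & constant & NS & $2^{\Omega(mn)}$ queries, one matrix\\
Theorem~\ref{thm:main}(ii) & constant & NS & $2^{\Omega(K)}$ queries, strongly convex\\
Theorem~\ref{thm:dich} & constant & Lipschitz, aligned & polynomial iff a convex gradient\\
Theorem~\ref{thm:dyn} & constant & NS & no convergence, strongly convex\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
Both answers are negative, and we determine exactly which update maps avoid the obstruction (Table~\ref{tab:compare}).
\begin{itemize}[leftmargin=*]
\item Finding an approximate fixed point of Muon takes exponentially many queries (Theorem~\ref{thm:main}). The bound holds for every algorithm, so no stepsize schedule, momentum, batch size or averaging scheme can remove it. This answers Q2.
\item A Lipschitz, gradient-aligned update map has tractable fixed points under constant WD exactly when it is the gradient of a convex function (Theorem~\ref{thm:dich}). Sufficiency is essentially due to \citet{lionk}. To our knowledge, necessity is new.
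\item On an explicit strongly convex loss, no continuous function decreases strictly along the Muon flow, and the iterates almost never converge. With several layers, strongly convex losses make the flow approximate arbitrary smooth dynamics (Theorem~\ref{thm:dyn}). This answers Q1.
\end{itemize}

\paragraph{Outline.}
Section~\ref{sec:pre} fixes the algorithm and the oracle model. Section~\ref{sec:interp} explains when constant WD defines an objective and why NS breaks this structure. Sections~\ref{sec:main} and~\ref{sec:proof} state the theorems and prove the lower bounds, and Section~\ref{sec:con} concludes. Appendix~\ref{app:related} discusses further literature, and Appendix~\ref{app:proofs} contains the remaining proofs.

\section{Preliminaries}\label{sec:pre}

Let $\cE=\R^{m\times n}$. The parameter $W\in\cE^K$ has $K\ge1$ layers, and the loss is $f:\cE^K\to\R$. For vectors and parameters, $\nrm\cdot$ is the Euclidean (Frobenius) norm. For linear and multilinear maps it is the induced operator norm.

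\subsection{Muon and general update maps}

An \emph{update map} is a map $\Psi:\cE\to\cE$. It acts on $\cE^K$ layer by layer.

\begin{algorithm}[h]
\caption{Momentum method with update map $\Psi$ and decoupled WD}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $W_0$, momentum $\beta\in[0,1)$, stepsizes $\eta_t>0$, WD coefficient $\lambda>0$; set $B_{-1}=0$
\For{$t=0,1,\ldots$}
\State Obtain an exact or stochastic gradient $G_t$ of $f$ at $W_t$
\State $B_t\gets\beta B_{t-1}+(1-\beta)G_t$, \quad $M_t\gets\beta B_t+(1-\beta)G_t$
\State $W_{t+1}\gets W_t-\eta_t\bigl(\Psi(M_t)+\lambda W_t\bigr)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{definition}[NS maps]\label{def:ns}
Let $q(s)=\sum_j\alpha_js^{2j+1}$ be an odd polynomial of degree at least $3$ with $q'(0)>0$, and let $\varepsilon\in(0,1/2]$. The associated \emph{NS map} is
\[
\Psi_q(M)=q\Bigl[\frac{M}{\max\{\nrm M,\varepsilon\}}\Bigr],
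\qquad q[X]=\sum\nolimits_j\alpha_j(XX^\top)^jX .
\]
\end{definition}

Practical Muon, as studied by \citet{wang}, is Algorithm~\ref{alg} with $\Psi=\Psi_q$, where $q$ is the fivefold composition of $3.4445s-4.7750s^3+2.0315s^5$. The definition also covers any positive number of standard NS steps, and step-dependent coefficients such as those of \citet{amsel}. Every NS map is Lipschitz and satisfies $\nrm{\Psi_q(M)}\le\sum_j|\alpha_j|$ on each layer.

\begin{definition}[Equilibria]
The \emph{residual} of $f$ is
\[
H_f(W)=\Psi(\nabla f(W))+\lambda W .
\]
A point $W$ is a \emph{$\delta$-equilibrium} if $\nrm{H_f(W)}\le\delta$, and an \emph{equilibrium} if $H_f(W)=0$. The \emph{flow} of the method is $\dot W=-H_f(W)$.
\end{definition}

Equilibria are the only possible limits. Indeed, let $\Psi$ and $\nabla f$ be continuous, let the gradients be exact, and let $\sum_t\eta_t=\infty$. If $W_t\to W$, then $M_t\to\nabla f(W)$ and $(W_t-W_{t+1})/\eta_t\to H_f(W)$, which forces $H_f(W)=0$. The residual therefore measures convergence without presupposing an objective. For an NS map an equilibrium always exists, by Brouwer's theorem applied to $W\mapsto-\Psi_q(\nabla f(W))/\lambda$.

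\subsection{Assumptions and oracle model}

Let $\mathcal F(L,\Delta)$ be the class of losses with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$. Our upper bound allows noise.

\begin{assumption}[Stochastic gradients]\label{ass:noise}
Given the past, $G_t$ has mean $\nabla f(W_t)$, and $\nrm{G_t-\nabla f(W_t)}^2$ has mean at most $\sigma^2$.
\end{assumption}

Our lower bounds hold with exact information. A query at $W$ returns $(f(W),\nabla f(W))$. An algorithm knows $\Psi$ and $\lambda$, may be adaptive and randomized, and has unlimited computation.

\begin{definition}[Hardness]
We say that $\delta$-equilibria are \emph{$N$-hard} on a class of losses if, for some distribution on the class, every algorithm making at most $N$ queries outputs a $\delta$-equilibrium with probability at most $1/N$.
\end{definition}

A query reveals the residual. So on an $N$-hard distribution, with probability at least $1-1/N$, none of the first $N$ iterates of Algorithm~\ref{alg} is a $\delta$-equilibrium.

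\section{Optimization interpretation}\label{sec:interp}

\paragraph{When an objective exists.}
\citet{lionk} showed that if $\Psi=\nabla\cK$ for a convex function $\cK$, then constant WD adds a fixed regularizer built from the conjugate $\cK^*$. We need the following quantitative form, which is proved in Appendix~\ref{app:prop}.

\begin{proposition}[Convex gradients]\label{prop:convex}
Let $\Psi=\nabla\cK$ be $\ell$-Lipschitz, with $\cK$ convex and $\Psi(0)=0$. Let $f\in\mathcal F(L,\Delta)$ and let Assumption~\ref{ass:noise} hold. For any $\lambda>0$, Algorithm~\ref{alg} with $W_0=0$, $1-\beta=T^{-1/2}$ and $\eta_t=(1-\beta)/(7\ell L+\lambda)$ satisfies
\[
\frac1T\sum_{t=0}^{T-1}\E\nrm{H_f(W_t)}^2
\le\frac{500\,\ell\,\bigl((\ell L+\lambda)\Delta+\ell\sigma^2\bigr)}{\sqrt T}.
\]
\end{proposition}

\paragraph{What normalization does.}
The polynomial $q[\cdot]$ is a gradient map, and so is Frobenius normalization. Their composition is not. To state this uniformly in the dimension, we say that $\Psi$ is \emph{$(\Gamma,\vartheta)$-regular at $C$ with Jacobian $J$} if, for all $G$,
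\begin{equation}\label{eq:reg}
\nrm{\Psi(C+G)-\Psi(C)}\le\Gamma\nrm G,\qquad
\nrm{\Psi(C+G)-\Psi(C)-JG}\le\vartheta(\nrm G)\nrm G,
\end{equation}
where $\vartheta$ is nondecreasing and tends to $0$ at $0$. If \eqref{eq:reg} holds in every layer, then it holds on $\cE^K$ with the same $(\Gamma,\vartheta)$ and a block-diagonal $J$.

\begin{lemma}[Jacobian of an NS map]\label{lem:jac}
Let $m,n\ge4$. There is $C\in\cE$ with $\nrm C=1$ at which $\Psi_q$ is $(\Gamma,\vartheta)$-regular, with Jacobian $J$. Moreover, there are linear surjections $\pi_0:\cE\to\R^2$ and $\pi_+:\cE\to\R^{(m-3)(n-3)}$ of norm at most $\Gamma$ such that
\[
\pi_0J\pi_0^*=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad
\pi_+J\pi_+^*=I,\qquad \pi_0J\pi_+^*=0,\qquad \pi_+J\pi_0^*=0 .
\]
Here $\Gamma$ and $\vartheta$ depend only on $q$.
\end{lemma}

\begin{proof}
Write $\diag(x_1,x_2,x_3)\in\cE$ for the matrix with these three leading diagonal entries and zeros elsewhere. Since $q'$ is a nonconstant polynomial, there are $s_1,s_2\in(0,1/2)$ with $q'(s_1)\ne q'(s_2)$. Put $s_3=(1-s_1^2-s_2^2)^{1/2}$ and $C=\diag(s_1,s_2,s_3)$.

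On $\nrm{M-C}<1/2$ we have $\Psi_q(M)=q[M/\nrm M]$. The Frobenius norm is submultiplicative, so the first two derivatives of this map are bounded there in terms of $q$ alone. Together with the global bound on $\Psi_q$, this gives \eqref{eq:reg} with a linear $\vartheta$.

Let $G$ be supported on the lower right $(m-3)\times(n-3)$ block. Then $q[\cdot]$ acts separately on the two blocks of $C+tG$, and $\nrm{C+tG}=1+\mathcal O(t^2)$. Hence $JG=q'(0)G$. Let $\pi_+$ extract this block and divide it by $\sqrt{q'(0)}$.

For $G=\diag(x_1,x_2,x_3)$, differentiation gives
\[
JG=\diag\bigl(q'(s_i)(x_i-s_i\ip CG)\bigr)_{i=1}^3 .
\]
In particular $JC=0$. The matrix $U=\diag(s_2,-s_1,0)/\bigl(s_1s_2(q'(s_1)-q'(s_2))\bigr)$ is orthogonal to $C$ and satisfies $\ip C{JU}=1$. Then $U'=U-\ip U{JU}C$ satisfies $\ip C{JU'}=1$ and $\ip{U'}{JU'}=0$. Set $\pi_0X=(\ip CX,\ip{U'}X)$. The cross terms vanish because the two subspaces considered are orthogonal and invariant under $J$.
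\end{proof}

Each layer thus contains a coordinate that is driven by the partial derivative of the loss in a \emph{different} coordinate. We will see that one such coordinate is enough to destroy tractability.

\section{Main results}\label{sec:main}

\begin{theorem}[Intractability of Muon's equilibria]\label{thm:main}
For every $q$ as in Definition~\ref{def:ns} there are positive constants $c,\delta,L,\Delta,\mu,d_0$ such that the following holds for $\Psi=\Psi_q$, all $\lambda>0$, all $\varepsilon\in(0,1/2]$ and all $m,n\ge4$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $K=1$ and $mn\ge d_0$, then $\delta$-equilibria are $2^{cmn}$-hard on $\mathcal F(\lambda L,\Delta/\lambda)$.
\item If $K\ge d_0$, then $\delta$-equilibria are $2^{cK}$-hard on the $\lambda\mu$-strongly convex members of $\mathcal F(\lambda L,K\Delta/\lambda)$.
\end{enumerate}
\end{theorem}

\paragraph{Discussion: NS with constant WD.}
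\begin{itemize}[leftmargin=*]
\item \textbf{\textit{Sharpness.}} For fixed $q$ and $\varepsilon$, the exponent in (i) has the right order. An equilibrium lies in a ball of radius $\mathcal O(1/\lambda)$, and $H_f$ is $\mathcal O(\lambda)$-Lipschitz. So a net of size $2^{\mathcal O(mn)}$ contains a $\delta$-equilibrium.
\item \textbf{\textit{The dynamic objective.}} For $\beta=0$ and exact gradients, \citet{wang} write $H_f(W_t)=\nabla\Phi_t(W_t)P_t$, where $\Phi_t$ is a time-dependent objective and $\nrm{P_t}=\mathcal O(1/\varepsilon)$. Approximate stationarity for $\Phi_t$ implies a small residual, so it is also intractable when $\lambda$ is constant. Their convergence theorem is unaffected: it keeps $\lambda\nrm{W_t}$ below the norm of every normalized update.
\item \textbf{\textit{Scope.}} These are worst-case bounds, and the constants are not optimized. The hard behavior takes place in a small region. The theorem rules out a polynomial convergence guarantee; it does not say that Muon fails to reduce the loss in practice.
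\end{itemize}

The obstruction is not special to NS. Call $\Psi$ \emph{aligned} if $\ip G{\Psi(G)}>0$ for all $G\ne0$. A continuous aligned map has $\Psi(0)=0$.

\begin{theorem}[Dichotomy for decoupled WD]\label{thm:dich}
Let $\Psi:\cE\to\cE$ be Lipschitz and aligned, and let $\lambda>0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\Psi$ is the gradient of a convex function, then on $\mathcal F(L,\Delta)$ Algorithm~\ref{alg} finds a $\delta$-equilibrium with $\mathrm{poly}(L,\Delta,\lambda,1/\delta)$ queries, for every $K$.
\item Otherwise there are positive constants $c,\delta,L,\Delta,d_0$, depending only on $\Psi$, such that $\delta$-equilibria are $2^{cK}$-hard on $\mathcal F(\lambda L,K\Delta/\lambda)$ for all $K\ge d_0$.
\end{enumerate}
\end{theorem}

\paragraph{Discussion: which maps are tractable.}
\begin{itemize}[leftmargin=*]
\item \textbf{\textit{Depth of NS.}} With no NS steps, $\Psi$ is the gradient of a Huber function, and (i) applies. Exact orthogonalization is discontinuous, but has the KKT guarantee cited above. Every finite positive depth is hard by Theorem~\ref{thm:main}.
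\item \textbf{\textit{Comparison with AdamW.}} The fixed points of AdamW are the equilibria of the entrywise map $g\mapsto g/(|g|+\varepsilon)$, which is a convex gradient. They can therefore be computed with polynomially many queries, while those of Muon cannot. This concerns the fixed points, not the AdamW iteration.
\item \textbf{\textit{A repair.}} Replace the Frobenius norm by a constant $\tau$, and send each singular value $s$ to $q(\min\{s/\tau,1\})$, as \citet{litsuchiya} do in another setting. For standard NS, $q$ is nondecreasing on $[0,1]$. The map is then a convex gradient \citep{lewis}, and Proposition~\ref{prop:convex} gives the rate $\mathcal O(T^{-1/4})$ for the residual at constant $\lambda$. For practical NS, $q$ is not monotone, so case (ii) applies. Thus neither a fixed normalizer nor a monotone polynomial suffices alone, but together they do.
\end{itemize}

Our last theorem concerns the trajectories, in fixed dimension.

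\begin{theorem}[No objective]\label{thm:dyn}
Let $\Psi$ be an NS map, $\lambda>0$ and $m,n\ge4$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For $K=1$ there is a real-analytic, strongly convex loss with Lipschitz gradient that has exactly one equilibrium and the following properties.
\begin{enumerate}[label=\arabic*)]
\item No continuous function decreases strictly along every nonconstant solution of the flow.
\item For each $\beta\in[0,1)$ there is $\bar\eta>0$ such that, for every sequence $\eta_t\in(0,\bar\eta]$ with $\sum_t\eta_t=\infty$, the iterates of Algorithm~\ref{alg} with exact gradients fail to converge for Lebesgue-almost every $W_0$.
\end{enumerate}
\item Let $\mathcal X$ be a $C^\infty$ vector field on $\R^K$ with $\mathcal X(w)=-w$ outside some ball, and let $\theta>0$. There are a strongly convex loss on $\cE^K$ with Lipschitz gradient and an affine map $w:\cE^K\to\R^K$ such that, along every solution of the flow,
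\[
\nrm{\dot w-\lambda\mathcal X(w)}\le\theta
\]
for all large times. Each point of the unit ball is the initial value of $w$ for a solution on which this inequality holds at all nonnegative times.
\end{enumerate}
\end{theorem}

\section{Complexity analysis}\label{sec:proof}

We first construct a hard one-parameter family of functions. We then encode it in equations of the form $\xi+A\nabla h(\xi)=0$, and show that these equations describe equilibria at a small scale.

In the proofs of all lower bounds and of Theorem~\ref{thm:dyn} we take $\lambda=1$. This loses nothing. If $f(W)=f_1(\lambda W)/\lambda$, then the residual of $f$ at $W$ with coefficient $\lambda$ equals the residual of $f_1$ at $\lambda W$ with coefficient $1$. Trajectories correspond after stepsizes or time are multiplied by $\lambda$.

\subsection{Key insight}

Consider functions $\varphi(r,\cdot)$ that depend on a scalar $r$, and give each approximate critical point a label $0$ or $1$. Suppose that all labels are $1$ for small $r$ and all are $0$ for large $r$. By degree theory, some label must change on the way. We hide the place where this happens by the device of Hilbert's hotel. We create a minimum and a saddle at each of exponentially many sites. We then move every minimum, including the original one, to the next site, and cancel it against the saddle there. Only at the last site does a label have to change. All minima move simultaneously, so the derivatives stay bounded.

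Write $Q(y)=\nrm y^2/2$. Fix a $C^\infty$ function $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $R\ge1$ put $\chi_R(y)=\chi(\nrm y-R)$. The derivatives of $\chi_R$ are bounded independently of the dimension.

\begin{lemma}[Hidden change of label]\label{lem:hotel}
There is an absolute constant $b\ge1$ with the following property. For every integer $p\ge1000$ there are random $C^\infty$ functions $\varphi:\R\times\R^{p+1}\to\R$ and $\Theta:\R\times\R^{p+1}\to[0,1]$, and a random set $Y\subset\R^{p+1}$, such that:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The pair $(\varphi,\Theta)$ equals $(Q,1)$ for $r\le1$ and $(Q,0)$ for $r\ge13$. The functions $\varphi-Q$ and $\Theta$, and their derivatives up to order three, have norm at most $b$.
\item If $\nrm{\nabla_y\varphi(r,y)}<1$ and $0<\Theta(r,y)<1$, then $y\in Y$.
\item An algorithm that evaluates $\varphi$, $\Theta$ and their derivatives at no more than $e^{p/500}$ adaptively chosen points queries a point of $\R\times Y$ with probability at most $2e^{-p/1000}$.
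\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1. Sites.}
Let $N=\lfloor e^{p/500}\rfloor$ and $u_0=0$. Draw $u_1,\ldots,u_N$ independently and uniformly from $\{0\}\times\{\pm100/\sqrt p\}^p$. For fixed $y$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\Pr\bigl(\ip y{u_j}>10\nrm y\bigr)\le e^{-p/200}.
\end{equation}
Let $\mathcal S$ be the event that $|\ip{u_i}{u_j}|\le1000$ for all $i\ne j$. It fails with probability at most $N^2e^{-p/200}\le e^{-p/1000}<1/2$. Our distribution is the one conditioned on $\mathcal S$, and $Y=\{y:\nrm{y-u_N}\le14\}$.

On $\mathcal S$, the points $u_0,\ldots,u_N$ are at mutual distance at least $100$. For $0\le i<N$ and $s\in[0,1]$ put $v_i(s)=(1-s)u_i+su_{i+1}$. For $i<j$, the difference $v_j(s)-v_i(s)$ is a combination of at most four of $u_1,\ldots,u_N$. Its squared coefficients sum to at least $\min\{(1-s)^2+s^2,(1-2s)^2+s^2\}\ge1/5$. Hence
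\begin{equation}\label{eq:sep}
\nrm{v_j(s)-v_i(s)}^2\ge(10^4-3000)/5>37^2 .
\end{equation}

\textbf{Step 2. Local model.}
Choose $g\in C^\infty(\R)$ with $g(0)=0$, $g'(x)=x$ for $x\ge-3$, $g'(x)=-x-10$ for $x\le-7$, and $-5\le g'\le-3$ in between. For $y=(y_1,y')\in\R\times\R^p$ and $a\in[0,6]$ set
\[
g_a(y)=g(y_1)+ay_1+\nrm{y'}^2/2 .
\]
Call a point \emph{flat} for a function if the gradient there has norm less than $1$. The following facts are immediate.
\begin{enumerate}[label=(G\arabic*),leftmargin=*,nosep]
\item $g_6$ has no flat point.
\item Every flat point of $g_a$ has $-11<y_1<1$ and $\nrm{y'}<1$, and hence $\nrm y<12$.
\item The flat points of $g_0$ form the open unit balls about $0$ and $-10e_1$. Within distance $3$ of either center, $\nrm{\nabla g_0}$ equals the distance to that center. Also $g_0=Q$ on $\nrm y\le3$.
\end{enumerate}

\medskip
\textbf{Step 3. The deformation.}
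For a function $\psi$, define the patch
\[
[\psi]_{v,R}(y)=\chi_R(y-v)\bigl(\psi(y-v)-Q(y)\bigr).
\]
Adding it to $Q$ produces $\psi(\cdot-v)$ within distance $R$ of $v$, and changes nothing beyond distance $R+1$. With $\bar u_i=u_i-10e_1$, define a configuration with large patches and one with small patches:
\begin{align*}
\varphi^{\rm L}_a&=Q+\sum_{i=1}^N[g_a]_{u_i,13},&
\Theta^{\rm L}&=\sum_{i=1}^N\chi_{12}(\cdot-u_i),\\
\varphi^{\rm S}_s&=Q+\sum_{i=0}^{N-1}[Q]_{v_i(s),2}+\sum_{i=1}^N[g_0(\cdot-10e_1)]_{\bar u_i,2},&
\Theta^{\rm S}_s&=\sum_{i=0}^{N-1}\chi_1(\cdot-v_i(s))+\sum_{i=1}^N\chi_1(\cdot-\bar u_i).
\end{align*}
In each formula the localized terms have disjoint supports. This follows from Step 1, because the $v_i(s)$ have first coordinate $0$ and the $\bar u_i$ have first coordinate $-10$. Consider the twelve stages
\begin{align*}
(Q,1)&\xrightarrow{1}(Q,\chi_1)\xrightarrow{2}(\varphi^{\rm L}_6,\chi_1)
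\xrightarrow{3}(\varphi^{\rm L}_6,\chi_1+\Theta^{\rm L})
\xrightarrow{4}(\varphi^{\rm L}_0,\chi_1+\Theta^{\rm L})\\
&\xrightarrow{5}(\varphi^{\rm L}_0,\Theta^{\rm S}_0)
\xrightarrow{6}(\varphi^{\rm S}_0,\Theta^{\rm S}_0)
\xrightarrow{7}(\varphi^{\rm S}_1,\Theta^{\rm S}_1)
\xrightarrow{8}(\varphi^{\rm L}_0,\Theta^{\rm S}_1)\\
&\xrightarrow{9}(\varphi^{\rm L}_0,\Theta^{\rm L})
\xrightarrow{10}(\varphi^{\rm L}_6,\Theta^{\rm L})
\xrightarrow{11}(\varphi^{\rm L}_6,0)\xrightarrow{12}(Q,0).
\end{align*}
Stage 7 moves $s$ from $0$ to $1$. Every other stage is a linear interpolation; in stages 4 and 10 this amounts to varying $a$. Run stage $j$ during $r\in[j,j+1]$, with progress $1-\chi(r-j)$, and extend the result constantly outside $[1,13]$. This defines $(\varphi,\Theta)$. Each point meets at most one localized term of each configuration, and all centers have norm at most $110$. This proves (a).

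\medskip
\textbf{Step 4. Flat points outside $Y$ have label $0$ or $1$.}
In stage 1 the flat points satisfy $\nrm y<1$, where the label is $1$. In stage 2 the function equals $Q$ on $\nrm y<2$, and the label vanishes elsewhere. In stage 12 the label is $0$.

In stages 3--5 and 9--11 the label vanishes outside the balls $\nrm y<2$ and $\nrm{y-u_i}<13$, $i\ge1$. On the first ball the function is $Q$. Its flat points have label $1$ in stages 3--5 and label $0$ in stages 9--11. On the ball about $u_i$ the function is $g_a(\cdot-u_i)$. By (G1), it has no flat point in stages 3 and 11. By (G2), its flat points have label $1$ in stages 4 and 10. In stages 5 and 9, by (G3), they lie within distance $1$ of $u_i$ or $\bar u_i$. There $\Theta^{\rm L}=\Theta^{\rm S}_1=1$, and also $\Theta^{\rm S}_0=1$ if $i\ne N$. The ball about $u_N$ is contained in $Y$.

In stages 6--8 the label vanishes outside the open balls of radius $2$ about the points $v_i(s)$ and $\bar u_i$. On each of these balls the gradient norm equals the distance to the center. For stages 6 and 8, note that by (G3) the two interpolated functions agree on the balls. A flat point in such a ball therefore has label $1$. This proves (b).

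\medskip
\textbf{Step 5. The set $Y$ is hard to find.}
Fix the random seed of the algorithm, and drop the conditioning on $\mathcal S$ for the moment. Simulate the algorithm, answering its $t$-th query $(r_t,y_t)$ from the construction with $N$ replaced by $t$. If the answers become inconsistent, let the algorithm continue in any fixed way. In this simulation $y_t$ depends only on $u_1,\ldots,u_{t-1}$. By \eqref{eq:hoeff}, the event
\[
\mathcal G=\{\ip{y_t}{u_j}\le10\nrm{y_t}\ \text{for all }1\le t\le j\le N\}
\]
fails with probability at most $e^{-p/1000}$.

Suppose $\mathcal S$ holds, and let $v$ lie on a segment $[u_i,u_{i+1}]$ with $i\ge1$. Then $4500\le\nrm v^2\le10^4$. So $\nrm{y-v}\le14$ implies
\[
\ip yv\ge67\cdot53>1140\ge10\nrm y .
\]
On $\mathcal S\cap\mathcal G$, it follows that $y_t\notin Y$, and that $y_t$ is at distance more than $14$ from every segment $[u_i,u_{i+1}]$ with $i\ge t$. Each term of the full construction that is missing from the $t$-th one is supported within distance $14$ of such a segment. Hence all simulated answers are the true ones, and the true run never meets $Y$. Dividing by $\Pr(\mathcal S)\ge1/2$ proves (c).
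\end{proof}

\subsection{Proof of the lower bounds}

\paragraph{Step 1. Three hard equations.}
The first equation below is equivalent to finding a zero of a gradient field plus a known linear term of rank one. It is the one that fits inside a single matrix.

\begin{lemma}[Linear models]\label{lem:models}
In each case below there are constants $\Gamma,\delta_0>0$, independent of $p$, a nonrandom matrix $A\in\R^{k\times k}$ with $k\le\Gamma p$, and a $C^\infty$ function $h:\R^k\to\R$ built from $(\varphi,\Theta)$, with the following properties. We have $\nrm{\nabla h},\nrm{\nabla^2h}\le\Gamma$. Evaluating $(h,\nabla h)$ takes at most $\Gamma$ queries of the kind in Lemma~\ref{lem:hotel}(c). Finally, whenever
\begin{equation}\label{eq:model}
\nrm{\xi+A\nabla h(\xi)}\le\delta_0,
\end{equation}
one of at most $\Gamma$ prescribed coordinate blocks of $\xi$ lies in $Y$.
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
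\item $A=I-\omega e_1e_2^\top$ and $k=p+3$, for any fixed $\omega\in(0,1]$. The constants may depend on $\omega$.
\item $A=\bigl(\begin{smallmatrix}0&I\\0&0\end{smallmatrix}\bigr)$ with blocks of size $p+2$, and $h$ is convex.
\item $A$ is symmetric and $\nrm A\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $Z\ge13$, let $\zeta=\zeta_Z$ be an odd $C^\infty$ function with $0\le\zeta'\le1$ that is the identity on $[-Z,Z]$ and constant on $[Z+1,\infty)$. Then $|\zeta|\le Z+1$. The function $t-\zeta(t)$ is nondecreasing and vanishes on $[-Z,Z]$.

\medskip
\textbf{(a)} Take $Z=13+(b+1)/\omega$ and $\kappa=1/(4b(Z+1))$. For $\xi=(r,z,y)$ define
\[
h(\xi)=\varphi(r,y)-Q(y)-\int_0^r\zeta-\int_0^z\zeta+\kappa\,\zeta(z)\bigl(2\Theta(r,y)-1\bigr).
\]
Since $A^{-1}=I+\omega e_1e_2^\top$, the vector $v=A^{-1}(\xi+A\nabla h(\xi))$ has components
\begin{align*}
v_r&=r-\zeta(r)+\omega z+\partial_r\varphi+2\kappa\zeta(z)\partial_r\Theta,\\
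v_z&=z-\zeta(z)+\kappa\zeta'(z)(2\Theta-1),\\
v_y&=\nabla_y\varphi+2\kappa\zeta(z)\nabla_y\Theta .
\end{align*}
The last terms of $v_r$ and $v_y$ have norm at most $1/2$. The function $t-\zeta(t)+\kappa\zeta'(t)$ is continuous and positive on $[0,\infty)$, and tends to infinity. So its infimum $\kappa_0$ there lies in $(0,\kappa]$. Put $\delta_0=\kappa_0/3$. Then \eqref{eq:model} gives $\nrm v<\kappa_0\le1/2$, and therefore
\[
|r-\zeta(r)+\omega z|<b+1<\omega Z .
\]
If $z>Z$, this forces $r<0$, so that $\Theta=1$ and $v_z\ge\kappa_0$. If $z<-Z$, it forces $r>13$, so that $\Theta=0$ and $v_z\le-\kappa_0$. Both are impossible. Hence $|z|\le Z$ and $v_z=\kappa(2\Theta-1)$, which gives $0<\Theta<1$. The bound on $v_y$ gives $\nrm{\nabla_y\varphi}<1$. Thus $y\in Y$.

\medskip
\textbf{(b)} For $w=(r,y)$ define
\[
P(w)=\bigl(1-2\Theta(r,y)-\zeta_{13}(r),\ \nabla_y\varphi(r,y)-y\bigr).
\]
The map $P$ and its first two derivatives are bounded by an absolute constant $b_1\ge1$. If $\Theta=1$, then $r<13$ and the first coordinate of $w+P(w)$ is at most $-1$. If $\Theta=0$, then $r>1$ and it is at least $1$. Consequently
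\begin{equation}\label{eq:field}
\nrm{w+P(w)}<1\quad\Longrightarrow\quad w\in\R\times Y .
\end{equation}
For $\xi=(w,z)\in\R^{p+2}\times\R^{p+2}$ let
\begin{equation}\label{eq:convexh}
h(\xi)=\chi_R(\xi)\ip z{P(w)}+\Lambda\sqrt{1+\nrm\xi^2},
\end{equation}
with $R=b_1+1$. The first term is supported in $\nrm\xi\le R+1$, and its Hessian is bounded independently of $p$. The Hessian of the square root is at least $(1+\nrm\xi^2)^{-3/2}I$. So $h$ is convex for a large absolute constant $\Lambda$.

We have $\xi+A\nabla h=(w+\nabla_zh(w,z),\,z)$ and $\nabla_zh(w,0)=\chi_R(w)P(w)$. With $\delta_0=1/(2+2\Gamma)$, condition \eqref{eq:model} gives $\nrm{w+\chi_R(w)P(w)}\le1/2$. Hence $\nrm w<R$ and $\chi_R(w)=1$, and \eqref{eq:field} applies.

\medskip
\textbf{(c)} We adapt a device of \citet{bc} and \citet{bcch}. A hard problem is copied with a grid of quadratic penalties, so that in one copy the penalty nearly cancels an unknown feedback term.

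Let $\Lambda\ge2$. Choose $\nu_1,\ldots,\nu_{n_0}$, with $n_0\le33\Lambda b$, so that every point of $[-2\Lambda b,2\Lambda b]$ is within $1/16$ of some $\nu_i$. Fix an absolute constant $\Lambda$ so large that $\Lambda>5bb_1\sqrt{n_0}+1/2$. Let $\xi=(y,z,w)$, where $z=(z_i)$ and $w=(w_i)$ each have $n_0$ blocks in $\R^{p+2}$. Define
\[
F(\xi)=\Lambda\varphi(\nrm z^2,y)+\ip zw
+\chi_4(z)\sum_{i=1}^{n_0}\Bigl(\Theta(\nrm z^2,y)\ip{z_i}{P(w_i)}+\frac{\nu_i}2\nrm{z_i}^2\Bigr).
\]
Set $h=F-\Lambda Q(y)-\ip zw$. It vanishes for $\nrm z\ge5$, and its first two derivatives are bounded by absolute constants. Let $A$ be the inverse of the Hessian of $\Lambda Q(y)+\ip zw$. Then $A$ is symmetric, $\nrm A=1$, $\nrm{A^{-1}}=\Lambda$ and $\xi+A\nabla h=A\nabla F$.

With $\delta_0=1/(2\Lambda)$, condition \eqref{eq:model} gives $\nrm{\nabla F}\le1/2$. Its $y$-component gives
\[
\Lambda\nrm{\nabla_y\varphi}\le1/2+5bb_1\sqrt{n_0}<\Lambda .
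\]
Suppose $y\notin Y$. Then $\Theta\in\{0,1\}$ at $(\nrm z^2,y)$. This is an extremum of $\Theta$, so $\nabla\Theta=0$ there. If $\Theta=0$, then $\nabla_wF=z$, so $\nrm z\le1/2$ and $\Theta=1$, a contradiction. Hence $\Theta=1$ and $\nrm z^2<13$. In particular $\chi_4=1$ near $z$, and
\[
\nabla_{z_i}F=w_i+P(w_i)+(2\Lambda\partial_r\varphi+\nu_i)z_i .
\]
Choose $i$ with $|2\Lambda\partial_r\varphi+\nu_i|\le1/16$. Then $\nrm{w_i+P(w_i)}\le3/4$, and \eqref{eq:field} applies to $w_i$.
\end{proof}

\paragraph{Step 2. From linear models to equilibria.}
Let $\Psi(0)=0$, and let $\Psi$ be $(\Gamma,\vartheta)$-regular at $C\in\cE^K$ with Jacobian $J$, where $\Gamma\ge1$. Let $\Pi:\cE^K\to\R^k$ be linear, and suppose $\nrm\Pi,\nrm{\nabla h},\nrm{\nabla^2h}\le\Gamma$. For $0<\rho\le1/(2\Gamma)$ define
\begin{equation}\label{eq:loss}
X=W+\Psi(C),\qquad \xi=\frac{\Pi X}\rho,\qquad
f_\rho(W)=\ip CX+\rho^2h(\xi)+\frac\rho2\nrm X^2 .
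\end{equation}
The gradient of $f_\rho$ is $(\Gamma^3+1)$-Lipschitz, and $f_\rho$ is $\rho$-strongly convex if $h$ is convex. The first two terms are together $(\nrm C+\rho\Gamma^2)$-Lipschitz, and $\nrm{\Psi(C)}\le\Gamma\nrm C$. Hence $f_\rho(0)-\inf f_\rho=\mathcal O(1+\nrm C^2)$, with a constant depending only on $\Gamma$ and $\rho$.

\begin{lemma}[Rescaling]\label{lem:scale}
Write $H=H_{f_\rho}(W)$, $A=\Pi J\Pi^*$ and $\theta_\rho=\Gamma^2(\rho+\vartheta(3\rho\Gamma^2))$. For all $W$,
\begin{equation}\label{eq:T1}
\nrm{H-X}\le\rho\Gamma^2\nrm{\nabla h(\xi)}+\nrm X/2 .
\end{equation}
If $\nrm X\le4\rho\Gamma^3$, then
\begin{equation}\label{eq:T2}
\nrm{\Pi H/\rho-\xi-A\nabla h(\xi)}\le\theta_\rho\bigl(\nrm{\nabla h(\xi)}+\nrm X/\rho\bigr)\le5\Gamma^3\theta_\rho .
\end{equation}
In particular, every $\rho^2$-equilibrium satisfies $\nrm{\xi+A\nabla h(\xi)}\le\Gamma\rho+5\Gamma^3\theta_\rho$.
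\end{lemma}

\begin{proof}
We have $\nabla f_\rho=C+G$ with $G=\rho(\Pi^*\nabla h(\xi)+X)$, and $H=X+\Psi(C+G)-\Psi(C)$. The first bound in \eqref{eq:reg} gives \eqref{eq:T1}. If $\nrm X\le4\rho\Gamma^3$, then $\nrm G\le3\rho\Gamma^2$. By the second bound in \eqref{eq:reg}, the left side of \eqref{eq:T2} is then at most
\[
\nrm{\Pi JX}+\Gamma\vartheta(3\rho\Gamma^2)\bigl(\Gamma\nrm{\nabla h(\xi)}+\nrm X\bigr).
\]
Since $\nrm J\le\Gamma$, this proves \eqref{eq:T2}. Finally, $\nrm H\le\rho^2$ and \eqref{eq:T1} give $\nrm X\le2\rho^2+2\rho\Gamma^3\le4\rho\Gamma^3$.
\end{proof}

These lemmas combine as follows. Suppose that $\Pi J\Pi^*$ is one of the matrices of Lemma~\ref{lem:models}, and that $\nrm\Pi$ and the regularity parameters are bounded independently of $p$. Take a common constant $\Gamma$. Fix $\rho$ with $\Gamma\rho+5\Gamma^3\theta_\rho\le\delta_0$, and put $\delta=\rho^2$. An algorithm that finds a $\delta$-equilibrium of $f_\rho$ with $N$ queries yields one that queries a point of $\R\times Y$ within $\Gamma(N+1)$ queries. By Lemma~\ref{lem:hotel}(c), $\delta$-equilibria are $2^{\Omega(p)}$-hard on the losses $f_\rho$ for large $p$. It remains to construct $C$ and $\Pi$.

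We use one identity. Let $\pi_1,\pi_2:\cE^K\to\R^k$ satisfy $\pi_1J\pi_1^*=A_0$, $\pi_2J\pi_2^*=I$ and $\pi_1J\pi_2^*=\pi_2J\pi_1^*=0$. If $t>0$ and $A-tA_0$ is symmetric positive semidefinite, then
\begin{equation}\label{eq:mix}
\Pi=\sqrt t\,\pi_1+(A-tA_0)^{1/2}\pi_2\qquad\text{satisfies}\qquad\Pi J\Pi^*=A .
\end{equation}

\paragraph{Step 3. Proof of Theorem~\ref{thm:main}.}
Take $C$, $\pi_0$ and $\pi_+$ from Lemma~\ref{lem:jac}.

For (i), let $k=p+3=(m-3)(n-3)\ge mn/16$ and $\pi_2=\pi_+$. Obtain $\pi_1$ from $\pi_0$ by negating its second coordinate and appending zeros, so that $A_0=-e_1e_2^\top$. With $t=1$, identity \eqref{eq:mix} realizes model (a) with $\omega=1$.

For (ii), let $p=K-2$, and use $C$ and $\pi_0$ in every layer. Let $\Pi$ collect the $K$ first coordinates into $w$ and the $K$ second coordinates into $z$. This realizes model (b), so $f_\rho$ is $\rho$-strongly convex. The base point has squared norm $K$, so the initial gap is $\mathcal O(K)$.

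In both cases all constants depend only on $q$. \qed

\paragraph{Step 4. Proof of Theorem~\ref{thm:dich}.}
Part (i) is Proposition~\ref{prop:convex} with $\sigma=0$. For (ii), note that $\Psi$ is differentiable almost everywhere by Rademacher's theorem, and is regular at each point of differentiability. The Jacobians of its mollifications are averages of its own Jacobians.

Some Jacobian has $\ip U{JU}>0$ for some $U$. Otherwise the mollifications of $-\Psi$, and hence $-\Psi$ itself, would be monotone. This would give $\ip G{\Psi(G)}\le0$, contrary to alignment. Rescale $U$ so that $\ip U{JU}=1$. Use the corresponding base point in $k$ layers, and read off $\ip U\cdot$ in each of them. This defines $\pi_2$. We will support $\pi_1$ on other layers, so that the cross terms vanish.

If all Jacobians were symmetric positive semidefinite, then the mollifications would be gradients of convex functions, and so would their uniform limit $\Psi$. One of the following two cases therefore occurs.

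\emph{Some Jacobian is not symmetric.} Choose $U_1,U_2$ with $\omega_0=\ip{U_2}{JU_1}-\ip{U_1}{JU_2}>0$. In one further layer, use the corresponding base point and set $\pi_1=(\ip{U_1}\cdot,\ip{U_2}\cdot,0,\ldots,0)$. The matrix $I-t\omega_0e_1e_2^\top-tA_0$ is symmetric. It is positive definite for some $t\in(0,1/\omega_0]$ independent of $k$. Thus \eqref{eq:mix} realizes model (a) with $\omega=t\omega_0$.

\emph{Some Jacobian has $\ip U{JU}<0$ for some $U$.} Then $k$ further layers give a map $\pi_1$ with $A_0=-I$. With $t=1$, identity \eqref{eq:mix} realizes model (c).

Each case uses at most $2k=\mathcal O(p)$ layers, so $p$ can be taken proportional to $K$. In any remaining layers we repeat one of the base points, and $\Pi$ ignores them. At most two different base points occur. Hence the regularity parameters do not depend on $K$, and $\nrm C^2=\mathcal O(K)$. \qed

\section{Conclusion}\label{sec:con}

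Among Lipschitz aligned update maps, constant weight decay leads to a tractable fixed-point problem exactly for gradients of convex functions. Frobenius normalization followed by finitely many Newton--Schulz steps falls outside this class. The resulting algorithm does not in general descend any fixed objective, and finding its fixed points can take exponentially many queries. A convergence theory at constant weight decay must therefore use structure beyond smoothness and convexity, settle for convergence to a region, or change the update map. Whether the oscillations found here are visible on neural network losses remains open.

\appendix

\section{Additional related work}\label{app:related}

\paragraph{Objectives induced by WD.}
\citet{lionk} found the regularizer used in Appendix~\ref{app:prop}, and \citet{chenmuon} applied it to exact Muon. \citet{xieli} relate the limits of AdamW to KKT points on an $\ell_\infty$ ball. For standard NS, \citet{wang} show that a step is a generalized Frank--Wolfe step once the normalizer is held fixed, and our proof of Proposition~\ref{prop:convex} uses the same viewpoint. \citet{litsuchiya} use the convex potential of standard NS with a fixed normalizer for nonsmooth problems.

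\paragraph{Negative results for Muon.}
Earlier failures of convergence come from nonsmoothness \citep{parshakova}, from gradient noise \citep{do,litan}, or from oscillations whose amplitude is of the order of the stepsize \citep{litan}. \citet{apte} shows that constant WD can exclude the minimizer of the loss, which is compatible with convergence to a constrained solution. Theorem~\ref{thm:dyn} uses a smooth loss, exact gradients and arbitrarily small steps, and it excludes convergence to any point. Oracle lower bounds in the spectral geometry, such as those of \citet{zhanglin}, are polynomial and concern stationary points of the loss.

\paragraph{Fixed-point lower bounds.}
Hiding a solution at the end of a long path goes back to \citet{hpv}, and \citet{rubinstein} obtained hardness at constant accuracy in the Euclidean norm. The hardness of the general vector field in \eqref{eq:field} is a smooth version of their results. The new point in Lemma~\ref{lem:hotel} is that the path consists of critical points, so that the field is a gradient in all coordinates but one. \citet{bc} and \citet{bcch} established the hardness of min-max stationarity, and Lemma~\ref{lem:models}(c) is a variant of their construction. It is used only in the last case of Theorem~\ref{thm:dich}. Revealing random directions one at a time is a standard technique; see \citet{carmon}.

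\section{Complete proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:convex}}\label{app:prop}

Extend $\cK$ to $\cE^K$ by summing over layers, and normalize it by $\cK(0)=0$. Define
\[
\mathcal R(W)=\cK^*(-\lambda W)/\lambda,\qquad \Phi=f+\mathcal R .
\]
Then $\mathcal R\ge0=\mathcal R(0)$, and $\mathcal R$ is $(\lambda/\ell)$-strongly convex, possibly with infinite values. Write $\alpha=1-\beta$, $\eta=\eta_t$, $H_t=\Psi(M_t)+\lambda W_t$ and $E_t=M_t-\nabla f(W_t)$.

The point $V_t=-\Psi(M_t)/\lambda=W_t-H_t/\lambda$ minimizes $\ip{M_t}\cdot+\mathcal R$. By strong convexity,
\[
\ip{M_t}{V_t-W_t}+\mathcal R(V_t)-\mathcal R(W_t)\le-\frac{\nrm{H_t}^2}{2\lambda\ell}.
\]
Also $W_{t+1}=(1-\eta\lambda)W_t+\eta\lambda V_t$ with $\eta\lambda\le1$, so $\mathcal R(W_t)$ is finite for all $t$. Convexity of $\mathcal R$, smoothness of $f$ and $\eta L\le1/(4\ell)$ give
\[
\Phi(W_{t+1})-\Phi(W_t)
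\le-\frac\eta{2\ell}\nrm{H_t}^2+\eta\ip{E_t}{H_t}+\frac{L\eta^2}2\nrm{H_t}^2
\le-\frac\eta{8\ell}\nrm{H_t}^2+\eta\ell\nrm{E_t}^2 .
\]
Let $S_H=\sum_{t<T}\E\nrm{H_t}^2$ and $S_E=\sum_{t<T}\E\nrm{E_t}^2$. Both are finite, because $\Psi$ and $\nabla f$ are Lipschitz. Summing gives
\begin{equation}\label{eq:SH}
S_H\le8\ell\Delta/\eta+8\ell^2S_E .
\end{equation}

Unrolling the momentum recursion gives
\begin{equation}\label{eq:weights}
M_t=\sum_{j=0}^ta_jG_{t-j},\qquad a_0=1-\beta^2,\quad a_j=(1-\beta)\beta^{j+1}\ (j\ge1),\quad\sum_{j\ge0}a_j=1 .
\end{equation}
Summation by parts, as in \citet{wang}, yields
\[
E_t=-\beta^{t+2}\nabla f(0)-\sum_{j=1}^t\beta^{t-j+2}\bigl(\nabla f(W_j)-\nabla f(W_{j-1})\bigr)
+\sum_{j=0}^ta_j\bigl(G_{t-j}-\nabla f(W_{t-j})\bigr).
\]
The last sum has second moment at most $\sigma^2\max_ja_j\le2\alpha\sigma^2$. We bound the first term using $\nrm{\nabla f(0)}^2\le2L\Delta$, and the second using Young's convolution inequality. This gives
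\[
S_E\le\frac{6L\Delta}\alpha+\frac{3L^2\eta^2}{\alpha^2}S_H+6\alpha\sigma^2T
\le6(L\Delta+\sigma^2)\sqrt T+\frac{S_H}{16\ell^2}.
\]
With \eqref{eq:SH} we obtain $S_H\le(208\ell^2L\Delta+16\ell\lambda\Delta+96\ell^2\sigma^2)\sqrt T$. The claim now follows from $\nrm{H_f(W_t)}^2\le2\nrm{H_t}^2+2\ell^2\nrm{E_t}^2$. \qed

\subsection{Proof of Theorem~\ref{thm:dyn}(i)}

\paragraph{Step 1. The loss.}
Use Lemma~\ref{lem:jac}, and let $\Pi$ consist of $\pi_0$ and one coordinate of $\pi_+$. Let $f=f_\rho$ be given by \eqref{eq:loss} with $h(\xi)=\sqrt{1+\xi^\top\Sigma\xi}$. Here
\[
A=\Pi J\Pi^*=\begin{pmatrix}0&1&0\\0&0&0\\0&0&1\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}30&-5&-2\\-5&30&5\\-2&5&1\end{pmatrix}.
\]
The leading minors of $\Sigma$ are $30$, $875$ and $105$. So $h$ is convex with bounded gradient and Hessian, and $f$ is analytic and strongly convex. The eigenvalues of $A\Sigma$ are $0$ and those of $\bigl(\begin{smallmatrix}-5&5\\-2&1\end{smallmatrix}\bigr)$, namely $-2\pm\mathrm i$.

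Since $\nabla h(0)=0$, the point $W^\star=-\Psi(C)$ is an equilibrium. We have $\xi+A\nabla h(\xi)=(I+A\Sigma/h(\xi))\xi$, and $I+sA\Sigma$ is invertible for all $s\in[0,1]$. Hence $\nrm{\xi+A\nabla h(\xi)}\ge c_0\nrm\xi$ for some $c_0>0$. At any equilibrium, \eqref{eq:T1} gives $\nrm X\le2\rho\Gamma^2\nrm{\nabla h(\xi)}$. Since $\nrm{\nabla h(\xi)}\le\Gamma\nrm\xi$, inequality \eqref{eq:T2} then gives
\[
c_0\nrm\xi\le\theta_\rho(1+2\Gamma^2)\Gamma\nrm\xi .
\]
For small $\rho$ this forces $\xi=0$, and then $X=0$. So $W^\star$ is the only equilibrium.

The derivative of $-H_f$ at $W^\star$ is
\[
\mathcal L=-I-J(\Pi^*\Sigma\Pi+\rho I).
\]
The nonzero eigenvalues of $J\Pi^*\Sigma\Pi$ are those of $A\Sigma$. So at $\rho=0$ the spectrum of $\mathcal L$ is $\{-1,1\pm\mathrm i\}$. Fix $\rho$ small enough that, in addition, $\mathcal L$ has an eigenvalue with positive real part and none on the imaginary axis.

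\paragraph{Step 2. There is no strict Lyapunov function.}
Suppose a continuous $\Phi$ decreases strictly along every nonconstant solution. Solutions are bounded forward in time, because $\Psi$ is bounded. The function $\Phi$ is constant on each $\omega$-limit set, so these sets consist of equilibria. Thus every solution tends to $W^\star$. By the unstable manifold theorem, some nonconstant solution also tends to $W^\star$ as $t\to-\infty$. Along it we obtain $\Phi(W^\star)<\Phi(W^\star)$, a contradiction.

\paragraph{Step 3. The map $W_0\mapsto W_t$ is bi-Lipschitz.}
A convergent run must tend to $W^\star$. We show that this happens only on a null set. The argument is a version of the avoidance of unstable points \citep{lee} that allows varying stepsizes and the fixed initial buffer $B_{-1}=0$.

Let $\ell$ and $L$ be the Lipschitz constants of $\Psi$ and $\nabla f$, and let $\gamma=1+2\ell L$. For $\bar\eta<1/\gamma$ put
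\[
\varsigma=(1-\gamma\bar\eta)^{-1},\qquad \theta=\sum\nolimits_ja_j(\varsigma^j-1),
\]
with $a_j$ from \eqref{eq:weights}. The $a_j$ decay geometrically, so $\theta\to0$ as $\bar\eta\to0$. Assume $\theta\le1$. For two runs, let $D_t=W_t-W_t'$. We claim that
\begin{equation}\label{eq:bilip}
\nrm{D_{t+1}-D_t}\le\gamma\eta_t\nrm{D_t}.
\end{equation}
If this holds at all earlier times, then
\begin{equation}\label{eq:past}
\nrm{D_{t-j}-D_t}\le(\varsigma^j-1)\nrm{D_t},\qquad0\le j\le t .
\end{equation}
By \eqref{eq:weights}, $\nrm{M_t-M_t'}\le L(1+\theta)\nrm{D_t}\le2L\nrm{D_t}$. This proves \eqref{eq:bilip} at time $t$. Hence $W_0\mapsto W_t$ is bi-Lipschitz for each $t$.

\paragraph{Step 4. Convergent runs form a null set.}
Split $X=X_{\rm u}+X_{\rm s}$ along the unstable and stable subspaces of $\mathcal L$, and define the quadratic form
\[
\mathcal Q(X)=\int_{-\infty}^0\nrm{e^{s\mathcal L}X_{\rm u}}^2\,ds-\int_0^\infty\nrm{e^{s\mathcal L}X_{\rm s}}^2\,ds .
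\]
It satisfies $\ip{\nabla\mathcal Q(X)}{\mathcal LX}=\nrm{X_{\rm u}}^2+\nrm{X_{\rm s}}^2\ge\nrm X^2/2$. Fix a nonzero $U$ in the unstable subspace, so that $\mathcal Q(U)>0$.

Given $\theta'>0$, choose balls about $W^\star$ and $C$ on which $\nabla^2f$ and the Jacobian of $\Psi$, respectively, are within $\theta'$ of their values at the center. Let $S_i$ be the Borel set of initializations for which $W_t\to W^\star$ and $(W_t,M_t)$ stays in these balls for all $t\ge i$. Every convergent run starts in some $S_i$. For two runs from $S_i$ and $t\ge i$, equations \eqref{eq:weights} and \eqref{eq:past} give
\[
\nrm{M_t-M_t'-\nabla^2f(W^\star)D_t}\le\Bigl(\theta'+L\theta+2L\sum_{j>t-i}a_j\Bigr)\nrm{D_t}.
\]
So there is a time $t_i$, independent of the two runs, such that for all $t\ge t_i$,
\[
\nrm{D_{t+1}-D_t-\eta_t\mathcal LD_t}\le\mathcal O(\theta+\theta')\,\eta_t\nrm{D_t}.
\]
The implied constant depends only on $\ell$ and $L$. Together with \eqref{eq:bilip}, this gives
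\[
\mathcal Q(D_{t+1})-\mathcal Q(D_t)\ge\eta_t\bigl(\tfrac12-\mathcal O(\theta+\theta'+\bar\eta)\bigr)\nrm{D_t}^2\ge0,
\]
once $\theta'$ and $\bar\eta$ are small enough, independently of $i$ and of the stepsizes. Since $D_t\to0$, it follows that $\mathcal Q(D_{t_i})\le0$.

The image of $S_i$ under $W_0\mapsto W_{t_i}$ therefore meets each line parallel to $U$ in at most one point. It is a Borel set, so it is null by Fubini's theorem. By Step 3, $S_i$ is null, and so is $\bigcup_iS_i$. \qed

\subsection{Proof of Theorem~\ref{thm:dyn}(ii)}

Let $P(w)=-w-\mathcal X(w)$, which is compactly supported. Define $h$ on $\R^K\times\R^K$ by \eqref{eq:convexh}. Take $R$ so large that $P$ vanishes outside the ball of radius $R$, and $\Lambda$ so large that $h$ is convex. Then $\nabla_zh(w,0)=P(w)$ for all $w$.

Take $C$ and $\Pi$ as in the proof of Theorem~\ref{thm:main}(ii). Let $f=f_\rho$, and write $\xi=(w,z)=\Pi X/\rho$. The map $\Pi$ is surjective. Enlarge $\Gamma$ so that it also bounds the norm of a right inverse of $\Pi$.

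Along the flow, \eqref{eq:T1} gives $\frac{d}{dt}\nrm X\le-\nrm X/2+\rho\Gamma^3$ whenever $X\ne0$. So every solution enters the ball $\nrm X\le4\rho\Gamma^3$ and stays in it. In this ball, \eqref{eq:T2} gives
\[
\nrm{\dot z+z}\le\theta',\qquad
\nrm{\dot w+w+\nabla_zh(w,z)}\le\theta',\qquad \theta'=5\Gamma^3\theta_\rho .
\]
The first inequality implies $\nrm z\le2\theta'$ for all large times. The second then implies
\[
\nrm{\dot w-\mathcal X(w)}\le(1+2\Gamma)\theta',
\]
which is at most $\theta$ for small $\rho$. Finally, let $\nrm{w_0}\le1$. There is an initial point with $\xi=(w_0,0)$ and $\nrm X\le\rho\Gamma$. For the solution starting there, these estimates hold at all times $t\ge0$. \qed

\end{document}
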